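# Global Convergence of a Self-Regularizing Elastic Mode for Mathematical Programs with P₀ Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Anitescu's convergence theorem for the elastic mode from mixed P variational inequalities to the P₀ class, which contains the KKT systems of monotone variational inequalities. The subproblem is modified so that its elastic variables also determine a regularization parameter. Suppose that the data are twice continuously differentiable, the design constraints satisfy MFCQ, the penalty parameter diverges, and the subproblem tolerance vanishes. Then every accumulation point is feasible. If the product of the penalty parameter and the tolerance also vanishes, the point is asymptotically C-stationary when the constraints are subanalytic. With the same tolerances, it is C-stationary under a constraint qualification that is automatic for affine constraints and for mixed P problems. A cap on the elastic variables keeps the iterates bounded if the problem is in standard form, the slightly relaxed design set is bounded, and the lower-level solution sets are nonempty and bounded. For affine variational inequalities over boxes, we prove that the P₀ property is necessary for the feasibility guarantee, for any penalty function with mild continuity properties.

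**Key words.** MPCC, elastic mode, global convergence, P₀ matrix, monotone variational inequality.

**AMS subject classifications.** 65K10, 90C30, 90C33.

## 1. Introduction.

Mathematical programs with complementarity constraints (MPCCs) describe the optimal design of systems in equilibrium. The elastic mode makes them accessible to nonlinear programming solvers by relaxing the difficult constraints and penalizing the relaxation. Since the penalty is nonconvex, the iterates may approach a point that is not an equilibrium at all.

Anitescu [3, Theorem 2.5] excluded this outcome when the lower-level problem has the mixed P property. In that case, approximate stationary points of the subproblems accumulate only at feasible, C-stationary points. The hypothesis is restrictive. For the KKT system of a variational inequality, it forces the gradients of all lower-level constraints, active or not, to be linearly independent. It therefore fails for every bounded polyhedron. We show in Section 4 that the conclusion can fail too, even for a strongly convex problem on an interval.

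Later work has mostly addressed the quality of a limit that is known to be feasible. The penalty analyses in [4, 11] treat general MPCCs under MPCC-LICQ, and [1, 19] use weaker constraint qualifications. B-stationarity is obtained in [6] when the penalty parameters stay bounded. It is also obtained in [15] under MPCC-MFCQ, after a first phase that may stop at a stationary point of the infeasibility. For convex lower-level programs, gap penalties give C- or M-stationarity under MPCC-MFCQ [5]. Infeasible local minimizers of a gap penalty are excluded in [20] under strong monotonicity. P₀ constraints appear in [12, 13], together with regularity conditions at the limit.

In this work we replace the mixed P property by the P₀ property, while keeping feasibility as a conclusion (Theorem 2.5). Neither lower-level solutions nor lower-level multipliers need be unique. With the tolerances of [3], we obtain asymptotic C-stationarity for subanalytic constraints, and C-stationarity under a condition weaker than MPCC-MFCQ. That condition always holds for affine constraints and in the setting of [3], whose theorem is thus a special case. For problems in standard form with bounded design sets and nonempty bounded lower-level solution sets, we also remove the level-set and descent assumptions of [3, Theorem 4.1] (Theorem 3.2). For affine variational inequalities over boxes, we show that P₀ is exactly the class in which a penalty function can guarantee feasibility on every box (Theorem 5.1).

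Several ingredients come from the study of a single complementarity problem. Stationary points of the Fischer–Burmeister merit function solve a P₀ problem [10]. Penalizing that function would also give feasible limits, but such a penalty is not exact. Tikhonov regularization of P₀ problems is analyzed in [9, 17], and Sun [18] treats the regularization parameter as an unknown. We tie that parameter to the elastic variables. The main difficulty is to show that the regularization disappears from the optimality conditions even when the multipliers are unbounded.

## 2. Accumulation Points Are Feasible and, Under a Rank Condition, C-Stationary.

We first recall the matrix classes, then define the subproblem and prove the main theorem.

### 2.1. The Mixed P₀ Property.

**Definition (mixed P and P₀ partitions [13]).** Let $A,B\in\mathbb R^{(m+l)\times m}$ and $C\in\mathbb R^{(m+l)\times l}$. Consider the nonzero solutions $(y,w,z)$ of $Ay+Bw+Cz=0$. The partition $[A\ B\ C]$ is *mixed P* if each of them has an index with $y_iw_i>0$. It is *mixed P₀* if each has an index with $(y_i,w_i)\ne0$ and $y_iw_i\ge0$.

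A square matrix is P, respectively P₀, if its principal minors are positive, respectively nonnegative. Adding a positive diagonal to a P₀ matrix gives a P matrix. If $M$ is a P matrix and $v\ne0$, then $v_j(Mv)_j>0$ for some $j$.

The next lemma restates [3, Lemma 2.1 and Theorem 2.2].

**Lemma 2.1.** *Let $[A\ B\ C]$ be mixed P. If $C^T\theta=0$ and $(A^T\theta)_i(B^T\theta)_i\ge0$ for all $i$, then $\theta=0$.*

*Proof.* For each $i$, choose $(p_i,r_i)\ne0$ with $p_ir_i\le0$ and $p_i(A^T\theta)_i+r_i(B^T\theta)_i=0$. By the mixed P property, the square matrix $[A\operatorname{diag}(p)+B\operatorname{diag}(r),\ C]$ has a trivial null space. Its columns are orthogonal to $\theta$. ⋄

### 2.2. Optimization of Parameterized P₀ Variational Inequalities.

Write $u=(x,y,w,z)$, with $y,w\in\mathbb R^m$ and $z\in\mathbb R^l$, and let $F$ take values in $\mathbb R^{m+l}$. Our problem is

$$
\min f(u)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0,\quad F(u)=0,\quad y,w\ge0,\quad y^Tw\le0. \tag{MPCC}
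$$

This is the problem of [3] with the signs of $y$ and $w$ reversed. Put $X=\{x:g(x)\le0,\ h(x)=0\}$. We use the following assumptions.

**A1** The maps $f,g,h,F$ are twice continuously differentiable.

**A2** The system $g\le0$, $h=0$ satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) at every point of $X$.

**A3** One of the following holds, and $\Phi(u,\tau)$ is defined accordingly.

- (a) The partition $[\nabla_yF\ \nabla_wF\ \nabla_zF]$ is everywhere mixed P. We set $\Phi(u,\tau)=F(u)$.
- (b) This partition is everywhere mixed P₀. We set $\Phi(u,\tau)=F(x,\tilde y,w-\tau\tilde y,z)$, where $\tilde y=y-\tau w$.
- (c) The problem is in *standard form*, $F(u)=G(x,v)-(w,0)$ with $v=(y,z)$, and $\nabla_vG$ is a P₀ matrix whenever $y\ge0$. We set $\Phi(u,\tau)=F(u)+\tau v$.

In all cases $\Phi(u,0)=F(u)$. Case (c) allows $\nabla_zF$ to be rank deficient, which (b) does not.

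**Lemma 2.2.** *Under **A1** and **A3**, the partition $[\nabla_y\Phi\ \nabla_w\Phi\ \nabla_z\Phi]$ is mixed P whenever $\tau>0$ and $y\ge0$.*

*Proof.* Case (a) is immediate. Let $(y',w',z')\ne0$ be a null vector of the partition.

In case (b), put $p=y'-\tau w'$ and $r=w'-\tau p$. Then $(p,r,z')$ is a nonzero null vector of a mixed P₀ partition. Hence some $i$ has $(p_i,r_i)\ne0$ and $p_ir_i\ge0$. The numbers $w_i'=r_i+\tau p_i$ and $y_i'=p_i+\tau w_i'$ are then nonzero and have the same sign.

In case (c), the vector $v'=(y',z')$ satisfies $(\nabla_vG+\tau I)v'=(w',0)$, so $v'\ne0$. The matrix is P, and therefore $y_i'w_i'>0$ for some $i$. ⋄

#### 2.2.1. Stationary Points of (MPCC).

At a feasible point $u^*$, let $\mathcal M$ be the closed cone of vectors $\Lambda=(\mu,\lambda,\theta,a,b)$ such that

$$
\mu\ge0,\qquad \mu^Tg(x^*)=0,\qquad a_iy_i^*=b_iw_i^*=0,\qquad a_ib_i\ge0\quad(1\le i\le m).
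$$

Define

$$
\Gamma(u)\Lambda=\nabla F(u)^T\theta+\big(\nabla g(x)^T\mu+\nabla h(x)^T\lambda,\,-a,\,-b,\,0\big).
$$

The point $u^*$ is

- *C-stationary* if $\nabla f(u^*)+\Gamma(u^*)\Lambda=0$ for some $\Lambda\in\mathcal M$;
- *strongly stationary* if, in addition, $a_i,b_i\ge0$ whenever $y_i^*=w_i^*=0$;
- *asymptotically C-stationary* (AC-stationary) [1] if $\nabla f(u^n)+\Gamma(u^n)\Lambda^n\to0$ for some $u^n\to u^*$ and $\Lambda^n\in\mathcal M$.

We call a continuous function *subanalytic near a point* if its restriction to a compact box around that point has a subanalytic graph. Real analytic and semialgebraic functions qualify. The components of $g$, $h$ and $F$ are called *rows*. For a set $\mathcal N$ of rows, $\Lambda_{\mathcal N}$ denotes the corresponding entries of $(\mu,\lambda,\theta)$.

**Definition (partial constant rank, PCR).** PCR holds at $u^*$ if there is a set $\mathcal N$ of rows with the following properties.

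1. If $\Lambda\in\mathcal M$ and $\Gamma(u^*)\Lambda=0$, then $\Lambda_{\mathcal N}=0$.
2. The rows outside $\mathcal N$ are subanalytic near $u^*$.
3. Every family of gradients chosen from the active rows outside $\mathcal N$ and the active bounds on $y,w$ has constant rank near $u^*$.

If $g,h,F$ are affine, PCR holds with $\mathcal N=\emptyset$. Under MPCC-MFCQ, it holds with $\mathcal N$ the set of all rows. By Lemma 2.1, the latter choice also works under **A2** and **A3**(a).

#### 2.2.2. The Self-Regularizing Subproblem.

Fix $\bar s\in(0,\infty]$. Write $\xi=(u,\zeta_1,\zeta_2)$ and $s=\zeta_1+\zeta_2$. The subproblem is

$$
\begin{array}{lll}
\min & f(u)+cs\\
\text{subject to}& g(x)\le0,\quad h(x)=0 &(\mu,\lambda)\\
&-\zeta_1e\le\Phi(u,s^2)\le\zeta_1e &(\theta^-,\theta^+)\\
&y^Tw\le\zeta_2,\quad s\le\bar s &(\alpha,\nu)\\
&y,w,\zeta_1,\zeta_2\ge0 &(\eta_y,\eta_w,\alpha_1,\alpha_2).
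\end{array}\tag{E(c)}
$$

Here $e$ is the vector of ones, and the multipliers appear on the right. If $\bar s=\infty$, the cap is omitted and $\nu=0$. In case **A3**(a) with $\bar s=\infty$, this is the subproblem of [3].

List all the inequality constraints as $k_j(\xi)\le0$, with multipliers $\pi_j\ge0$, and put

$$
L=cs+\sum_j\pi_jk_j+\lambda^Th,\qquad \theta=\theta^+-\theta^-,\qquad a=\eta_y-\alpha w,\qquad b=\eta_w-\alpha y.
$$

Then

$$
\nabla_uL=\nabla_u\Phi^T\theta+\big(\nabla g^T\mu+\nabla h^T\lambda,\,-a,\,-b,\,0\big), \tag{2.1}
$$

$$
\begin{aligned}
\nabla_{\zeta_1}L&=c+\nu+2s\,\theta^T\nabla_\tau\Phi-\|\theta^+\|_1-\|\theta^-\|_1-\alpha_1,\\
\nabla_{\zeta_2}L&=c+\nu+2s\,\theta^T\nabla_\tau\Phi-\alpha-\alpha_2,
\end{aligned} \tag{2.2}
$$

$$
a_ib_i=\eta_{y,i}\eta_{w,i}+\alpha^2y_iw_i-\alpha(\eta_{y,i}y_i+\eta_{w,i}w_i). \tag{2.3}
$$

**Definition ($\varepsilon$ stationary point).** A point $\xi$ with $y,w,\zeta\ge0$ is $\varepsilon$ stationary for E($c$) if there are $\pi\ge0$ and $\lambda$ such that

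$$
\|\nabla_\xi(f+L)\|\le\varepsilon,\qquad \max_jk_j\le\varepsilon,\qquad \|h\|_\infty\le\varepsilon,\qquad \sum_j\pi_jk_j\ge-\varepsilon,\qquad \eta_y^Ty+\eta_w^Tw\le\varepsilon.
$$

The definition in [3] implies this one after $\varepsilon$ is multiplied by a constant. The second and fourth inequalities give

$$
|\pi_jk_j(\xi)|\le\varepsilon(1+\|\pi\|_1)\quad\text{for every }j. \tag{2.4}
$$

**Lemma 2.3.** *Assume **A1**–**A3**, and let $x\in X$ and $y,w,\zeta\ge0$. Suppose that $c\ge0$, $\pi\ge0$ and $\lambda$ are not all zero, that $\pi_j=0$ whenever $k_j(\xi)<0$, and that $\nabla_\xi L=0$. Then $c>0$ and $s=0$. In particular, the subproblem satisfies MFCQ at each of its feasible points.*

*Proof.* Suppose first that $s>0$. By (2.3), $a_ib_i\ge\alpha^2y_iw_i\ge0$. By (2.1),

$$
\nabla_y\Phi^T\theta=a,\qquad \nabla_w\Phi^T\theta=b,\qquad \nabla_z\Phi^T\theta=0.
$$

Lemmas 2.1 and 2.2 give $\theta=0$. Hence $a=b=0$ and $\alpha y^Tw=0$.

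If $\zeta_1>0$, then $\alpha_1=0$ and $\theta_j^+\theta_j^-=0$ for all $j$, so $\theta^+=\theta^-=0$. If $\zeta_2>0$, then $\alpha_2=0$. In that case also $\alpha=0$, because $\alpha>0$ would require $y^Tw\ge\zeta_2>0$. Either way, (2.2) gives $c=\nu=0$.

Suppose instead that $s=0$ and $c=0$. The cap is inactive, so again $c=\nu=0$.

In both situations $s\theta=0$. Thus (2.2) forces $\theta^\pm$, $\alpha$, $\alpha_1$ and $\alpha_2$ to vanish. Then (2.1) gives $\eta_y=\eta_w=0$, and **A2** gives $\mu=0$ and $\lambda=0$. This contradicts the hypothesis. The impossibility of $c=0$ is the dual form of MFCQ. ⋄

To control the regularization error, we adapt the curve-selection proof of Łojasiewicz-type inequalities. Such inequalities were used in [2] for a related purpose, namely to make products of multipliers and constraint values vanish.

We need three facts about globally subanalytic sets and functions [7, 8]. They are preserved by first-order definitions, including differentiation. A globally subanalytic family of nonempty sets has a globally subanalytic selection. Finally, a globally subanalytic function of one variable has a convergent Puiseux expansion at $0^+$.

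**Lemma 2.4.** *Let $\varphi_0,\dots,\varphi_r$ be continuously differentiable and subanalytic near $\xi^*$, with $\varphi_0(\xi^*)=0$. Let $\xi^n\to\xi^*$ and $\beta^n\in\mathbb R^{r+1}$. If $\sum_{j=0}^r\beta_j^n\nabla\varphi_j(\xi^n)$ is bounded and $\beta_j^n\varphi_j(\xi^n)\to0$ for $j\ge1$, then $\beta_0^n\varphi_0(\xi^n)\to0$.*

*Proof.* Otherwise, there are $\delta,C>0$ such that the system

$$
\|\xi-\xi^*\|\le t,\qquad \Big\|\sum_j\beta_j\nabla\varphi_j(\xi)\Big\|\le C,\qquad |\beta_0\varphi_0(\xi)|\ge\delta,\qquad |\beta_j\varphi_j(\xi)|\le t\quad(j\ge1)
$$

has a solution for every small $t>0$. Take a globally subanalytic selection $(\xi(t),\beta(t))$, and put $\phi_j(t)=\varphi_j(\xi(t))$.

The Puiseux expansions give $t\xi'(t)\to0$ and $t\phi_j'=(p_j+o(1))\phi_j$. Here $p_j$ is the leading exponent of $\phi_j$, or zero if $\phi_j$ vanishes identically near $0$. Since $\phi_0$ is nonzero and tends to zero, $p_0>0$. By the chain rule,

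$$
\sum_{j=0}^r(p_j+o(1))\beta_j\phi_j=t\xi'(t)^T\sum_{j=0}^r\beta_j\nabla\varphi_j(\xi(t))\longrightarrow0.
$$

The terms with $j\ge1$ tend to zero, while the term with $j=0$ stays away from zero. This is a contradiction. ⋄

**Theorem 2.5.** *Assume **A1**–**A3**. Let $\xi^n$ be an $\varepsilon^n$ stationary point of E($c^n$), where $c^n\to\infty$ and $\varepsilon^n\to0$. Let $\xi^*=(u^*,\zeta^*)$ be an accumulation point.*

1. *We have $\zeta^*=0$, and $u^*$ is feasible for (MPCC).*
2. *If $c^n\varepsilon^n\to0$ and $g,h,F$ are subanalytic near $u^*$, then $u^*$ is AC-stationary.*
3. *If $c^n\varepsilon^n\to0$ and PCR holds at $u^*$, then $u^*$ is C-stationary.*

*Proof: Feasibility.* Pass to a subsequence with $\xi^n\to\xi^*$. The limit satisfies the constraints of the subproblem. Put $\sigma^n=c^n+\|\pi^n\|_1+\|\lambda^n\|_1$, which tends to infinity.

Let $(c^*,\pi^*,\lambda^*)$ be any accumulation point of $(c^n,\pi^n,\lambda^n)/\sigma^n$. It is nonzero and satisfies $\nabla_\xi L=0$ at $\xi^*$. By (2.4), it also satisfies $\pi_j^*k_j(\xi^*)=0$. Lemma 2.3 gives $s^*=0$, which proves part 1. It also gives $c^*>0$. Since this holds for every such accumulation point,

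$$
\|\pi^n\|_1+\|\lambda^n\|_1=O(c^n). \tag{2.5}
$$

*Proof: AC-stationarity.* Assume from now on that $c^n\varepsilon^n\to0$. By (2.4) and (2.5),

$$
\pi_j^nk_j(\xi^n)\to0,\qquad \lambda_j^nh_j(x^n)\to0. \tag{2.6}
$$

Let $\mathcal N$ be any set of rows such that the remaining rows are subanalytic near $u^*$. If $F_j$ is one of the remaining rows, then $\Phi_j(u,s^2)$ is subanalytic near $\xi^*$. Put

$$
\rho^n=1+\|(\mu^n,\lambda^n,\theta^n)_{\mathcal N}\|_1.
$$

We claim that

$$
c^ns^n=o(\rho^n). \tag{2.7}
$$

The vector $\nabla_\xi L$ is bounded along the sequence. The rows of $g$ and $h$ in $\mathcal N$ contribute $O(\rho^n)$ to it. A row $F_j$ in $\mathcal N$ contributes

$$
\theta_j^n\nabla_\xi[\Phi_j(u,s^2)]-(\theta_j^{+n}+\theta_j^{-n})\nabla\zeta_1.
$$

The first of these terms is $O(\rho^n)$. For the second, (2.6) and $\Phi_j\to0$ give

$$
(\theta_j^{+n}+\theta_j^{-n})\zeta_1^n=\theta_j^n\Phi_j+o(1)=o(\rho^n).
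$$

Discard the terms just identified as $O(\rho^n)$, and divide by $\rho^n$. What remains is a bounded linear combination of gradients of subanalytic functions, in which $s$ has the coefficient $c^n/\rho^n$. In every other term, the coefficient times the function value tends to zero. Lemma 2.4 with $\varphi_0=s$ proves (2.7).

By **A1**, $\nabla_u\Phi(u^n,(s^n)^2)-\nabla F(u^n)=O((s^n)^2)$. Multiplied by $\theta^n=O(c^n)$, this error is $o(\rho^n)$. Therefore $\Lambda^n=(\mu^n,\lambda^n,\theta^n,a^n,b^n)$ satisfies

$$
\nabla f(u^n)+\Gamma(u^n)\Lambda^n=o(\rho^n). \tag{2.8}
$$

We now set three kinds of entries of $\Lambda^n$ to zero.

- If $g_j(x^*)<0$, then $\mu_j^n\to0$ by (2.6).
- If $y_i^*>0$, then $a_i^n=o(\rho^n)$, because $|a_i^n|y_i^n\le\varepsilon^n+\alpha^n(s^n+\varepsilon^n)$. Likewise, $b_i^n=o(\rho^n)$ if $w_i^*>0$.
- If $a_i^nb_i^n<0$, then (2.3) shows that the entry of smaller modulus has modulus at most $\sqrt{\alpha^n\varepsilon^n}$, which tends to zero.

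After these changes, $\Lambda^n\in\mathcal M$, relation (2.8) still holds, and $\rho^n=1+\|\Lambda^n_{\mathcal N}\|_1+o(1)$. Taking $\mathcal N=\emptyset$ gives $\rho^n=1$ and proves part 2.

*Proof: C-stationarity.* Take $\mathcal N$ from the definition of PCR. We use the Carathéodory reduction, as in [16]. A linear combination can be rewritten using a linearly independent subfamily of the vectors that occur in it, with coefficients of the same signs. Apply this to the part of $\Gamma(u^n)\Lambda^n$ coming from the bounds and the rows outside $\mathcal N$. This preserves (2.8), the entries $\Lambda^n_{\mathcal N}$, and membership in $\mathcal M$.

Along a subsequence, the selected family is fixed. By constant rank, it is linearly independent at $u^*$. Hence (2.8) gives $\Lambda^n=O(\rho^n)$. Along a further subsequence, $\Lambda^n/\rho^n\to\Lambda^*\in\mathcal M$ and $1/\rho^n\to\gamma\ge0$, where

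$$
\gamma\nabla f(u^*)+\Gamma(u^*)\Lambda^*=0,\qquad \gamma+\|\Lambda^*_{\mathcal N}\|_1=1.
$$

The first property in PCR excludes $\gamma=0$. Thus $\Lambda^*/\gamma$ is a C-stationarity multiplier. ⋄

Under **A3**(a) with $\bar s=\infty$, parts 1 and 3 recover [3, Theorem 2.5]. For affine constraints satisfying **A2** and **A3**, part 3 needs no further constraint qualification.

## 3. Conditions for Bounded Iterates and Global Convergence.

In this section we assume **A3**(c) and take $\bar s<\infty$. Let $Q=\mathbb R^m_+\times\mathbb R^l$, and let $S(x)$ be the solution set of the variational inequality defined by $G(x,\cdot)$ on $Q$.

**A4** The set $X$ is nonempty, and $\{x:g(x)\le\delta e,\ \|h(x)\|_\infty\le\delta\}$ is bounded for some $\delta>0$. For each $x\in X$, the set $S(x)$ is nonempty and bounded.

We use the following classical fact [14]. If the Jacobian of a continuously differentiable map $H$ is a P matrix throughout a closed rectangle, then $H$ is a *P function* there. This means that any two distinct points $v,v'$ have an index with $(v_j-v_j')(H_j(v)-H_j(v'))>0$. The variational inequality of a continuous P function on a closed rectangle has at most one solution. It has exactly one if the rectangle is compact.

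The next proof adapts the coercivity and stability arguments of [9, 17] to the elastic constraints.

**Lemma 3.1.** *Assume **A1**, **A3**(c), **A4** and $\bar s<\infty$. Let $\xi^n$ satisfy $y^n,w^n,\zeta^n\ge0$ and violate the other subproblem constraints by at most $\varepsilon^n\to0$. Then $\xi^n$ is bounded.*

*Proof.* The sequences $x^n$ and $\zeta^n$ are bounded. With $\tau^n=(s^n)^2$, we have

$$
G(x^n,v^n)+\tau^nv^n=(w^n,0)+r^n,\qquad \|r^n\|_\infty\le s^n+\varepsilon^n,\qquad (y^n)^Tw^n\le s^n+\varepsilon^n. \tag{3.1}
$$

It suffices to bound $v^n$. Suppose that, along a subsequence, $\|v^n\|\to\infty$, $x^n\to\bar x\in X$ and $\tau^n\to\bar\tau$.

*Case 1: $\bar\tau>0$.* We may assume that $|v_j^n|\to\infty$ for $j$ in a nonempty set $J$, and that the other coordinates are bounded. Setting the coordinates in $J$ to zero gives a bounded sequence $\bar v^n\in Q$. The map $v\mapsto G(x^n,v)+\tau^nv/2$ is a P function on $Q$. Comparing $v^n$ with $\bar v^n$ gives an index $j\in J$ such that

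$$
v_j^n\big(G_j(x^n,v^n)+\tau^nv_j^n\big)>\tfrac12\tau^n(v_j^n)^2+v_j^nG_j(x^n,\bar v^n).
$$

By (3.1), the left side is $O(1+|v_j^n|)$. The right side grows quadratically, which is a contradiction.

*Case 2: $\bar\tau=0$.* Now $r^n\to0$. Increase $\tau^n$ by $1/(n\|v^n\|)$ and adjust $r^n$ so that the equation in (3.1) still holds. Then $\tau^n>0$, and both $\tau^n$ and $r^n$ tend to zero. So does $p^n=(\min\{y^n,w^n\},0)$.

Fix $v^*\in S(\bar x)$. For $0\le t\le1$, define

$$
G_t^n(v)=G(x^n,v+tp^n)+\tau^nv-t\big[r^n+(1-\tau^n)p^n\big]-(1-t)\big[G(x^n,v^*)+\tau^nv^*-G(\bar x,v^*)\big].
$$

Each $G_t^n$ is a P function on $Q$. Moreover, $G_t^n\to G(\bar x,\cdot)$ uniformly in $t$ and on bounded sets. Since

$$
G_0^n(v^*)=G(\bar x,v^*),\qquad G_1^n(v^n-p^n)=(w^n,0)-p^n,
$$

the solution on $Q$ is $v^*$ for $t=0$ and $v^n-p^n$ for $t=1$.

Choose $R>\max_{v\in S(\bar x)}\|v\|_\infty$. Let $\hat v^n(t)$ solve the variational inequality of $G_t^n$ on $\{v\in Q:\|v\|_\infty\le R+1\}$. By uniqueness and compactness, $\hat v^n(t)$ is continuous in $t$, and $\hat v^n(0)=v^*$. Whenever $\|\hat v^n(t)\|_\infty\le R$, it also solves the problem on $Q$.

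For large $n$, uniqueness on $Q$ therefore forces $\|\hat v^n(1)\|_\infty>R$. Thus $\|\hat v^n(t^n)\|_\infty=R$ for some $t^n$. Any accumulation point of these vectors belongs to $S(\bar x)$ and has norm $R$, contrary to the choice of $R$. ⋄

We use a penalty update of the same form as in [3, Table 2.1].

> **Algorithm.** Choose $c^0>0$, $K>1$ and positive numbers $\omega^n\to0$. For $n=0,1,\dots$, do the following.
>
> 1. Set $\varepsilon^n=\omega^n/c^n$ and find an $\varepsilon^n$ stationary point $\xi^n$ of E($c^n$).
> 2. If $s^n>\omega^n$, set $c^{n+1}=Kc^n$. Otherwise, set $c^{n+1}=c^n$.

**Theorem 3.2.** *Assume **A1**, **A2**, **A3**(c), **A4** and $\bar s<\infty$. The points required by the algorithm exist. However they are chosen, they form a bounded sequence whose accumulation points are feasible for (MPCC). If $c^n$ stays bounded, every accumulation point is strongly stationary. Otherwise, parts 2 and 3 of Theorem 2.5 apply.*

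*Proof.* The feasible set of E($c$) is nonempty by **A4** and compact by Lemma 3.1. A minimizer exists, and by Lemma 2.3 it is a KKT point. Lemma 3.1 also bounds the iterates. If $c^n\to\infty$, Theorem 2.5 applies, since $c^n\varepsilon^n=\omega^n\to0$.

If $c^n$ is eventually constant, then $s^n\to0$. The multipliers are bounded, since otherwise the normalization used in Theorem 2.5 would contradict Lemma 2.3. Every accumulation point is therefore a KKT point of the subproblem with $\zeta=0$, where $\nabla_u\Phi=\nabla F$. If $y_i^*>0$, then $w_i^*=\eta_{y,i}=0$, so $a_i=0$. Similarly, $w_i^*>0$ gives $b_i=0$. If $y_i^*=w_i^*=0$, then $a_i=\eta_{y,i}\ge0$ and $b_i=\eta_{w,i}\ge0$. ⋄

Unlike [3, Theorem 4.1], this result needs no lower bound on $f$ and no descent property of the solver. It also does not require $\|F\|_\infty+y^Tw$ to have bounded level sets.

## 4. Monotone Variational Inequalities.

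Let the lower-level problem be the variational inequality of $H(x,\cdot)$ on $\{z:d(x,z)\le0\}$. Assume that $H$ is $C^2$ and monotone in $z$, and that the components of $d$ are $C^3$ and convex in $z$. The KKT system is in standard form, with

$$
G(x,y,z)=\big(-d(x,z),\ H(x,z)+\nabla_zd(x,z)^Ty\big).
$$

For $y\ge0$ and any $\theta=(\theta_y,\theta_z)$, the off-diagonal blocks cancel in the quadratic form, so

$$
\theta^T\nabla_vG\,\theta\ \ge\ \theta_z^T\nabla_zH\,\theta_z\ \ge\ 0. \tag{4.1}
$$

Thus **A3**(c) holds. This setting includes convex lower-level programs.

**Theorem 4.1.** *In this setting, assume **A1** and **A2**, with $g,h$ affine and $X$ nonempty and bounded. Suppose that, for every $x\in X$, the lower-level constraints have a Slater point and the variational inequality has a nonempty bounded solution set. Run the algorithm with $\bar s<\infty$.*

1. *The conclusions of Theorem 3.2 hold.*
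2. *If $d$ is affine, and either $H$ is affine or $\nabla_zH$ is everywhere positive definite, then every accumulation point is C-stationary.*
3. *If $c^n\to\infty$, then $\|F(u^n)\|+(y^n)^Tw^n=O((c^n)^{-1/2})$.*

*Proof.* Part 1. Fix $x\in X$ and a Slater point $\hat z$. Each solution $z$ has a multiplier $y$. By convexity, every such multiplier satisfies

$$
-y^Td(x,\hat z)\le H(x,z)^T(\hat z-z).
$$

This bounds the multipliers over the solution set, so **A4** holds.

Part 2. If $H$ is affine, then all rows are affine and PCR holds. Otherwise, let $\mathcal N$ consist of the rows of $H+\nabla_zd^Ty$. The other rows are affine. If $\Lambda\in\mathcal M$ and $\Gamma(u^*)\Lambda=0$, then $\nabla_vG^T\theta=(a,0)$ and $\theta_y=-b$. Hence $\theta^T\nabla_vG\,\theta=-a^Tb\le0$, and (4.1) gives $\theta_z=0$. Again PCR holds.

Part 3. Since the iterates are bounded, (2.5) and (2.6) hold along the whole sequence. We omit the index $n$. From (2.1),

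$$
(\nabla_vG+s^2I)^T\theta=(a,0)+O(1),\qquad \theta_y=-b+O(1).
$$

In particular, $a=O(1+\|\theta\|)$. Multiplying the first equation by $\theta$ and using (2.3) and (4.1), we obtain

$$
s^2\|\theta\|^2+\alpha^2y^Tw=O(1+\|\theta\|).
$$

Since $s$ and $y^Tw$ are bounded, it follows that $s^2\|\theta\|=O(1)$ and $s\alpha y^Tw=O(1)$.

Next, multiply the two expressions in (2.2) by $\zeta_1$ and $\zeta_2$, and add. By (2.6),

$$
(c+\nu)s+2s^2\theta^Tv=\theta^T\Phi+\alpha y^Tw+o(1).
$$

We have $\|\Phi\|_\infty\le s+\varepsilon$ and $\varepsilon\|\theta\|\to0$. Multiplication by $s$ therefore gives $cs^2=O(1)$. Finally, $\|F(u)\|+y^Tw=O(s+\varepsilon)$. ⋄

**Example 4.2 (the regularization is needed).** Take the two-sided obstacle problem with $H=z$ on $[-\delta,\delta]$, where $0<\delta<\bar s$, and let $f=z^2$. Then

$$
F=(\delta+z-w_1,\ \delta-z-w_2,\ z-y_1+y_2).
$$

Suppose that $\Phi=F$ is used, as in [3]. Near $y=(2,2)$, $w=0$, $z=0$, the constraints imply $\zeta_1\ge\delta-(w_1+w_2)/2$ and $\zeta_2\ge w_1+w_2$. Hence $s\ge\delta$. This infeasible point, with $\zeta=(\delta,0)$, is thus a local minimizer of the unregularized subproblem for every $c>0$.

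**Example 4.3 (a constraint qualification is needed for C-stationarity).** Take $H=x^2$ on $0\le z\le1$, with $X=[-1,1]$ and $f=x+8(z-\frac12)^2$. Feasibility requires $x=0$ or $z=0$. The unique global minimizer has $(x,z)=(0,\frac12)$, and global minimizers of E($c$) converge to it as $c\to\infty$. At this point the bounds on $x$ are inactive, $\nabla_xF=0$ and $\nabla_xf=1$. It is therefore AC-stationary but not C-stationary.

## 5. Over Boxes the P₀ Property Is Necessary.

Fix $M\in\mathbb R^{l\times l}$ and a vector $r>0$. The variational inequality of $Mz+q$ on the box $[-r,r]$ has the KKT system

$$
w=(r+z,\ r-z),\qquad Mz+q-y^-+y^+=0,\qquad y=(y^-,y^+)\ge0,\quad w\ge0,\quad y^Tw=0.
$$

Let $T(q)$ be its set of solutions $u=(y,w,z)$. This set is nonempty. It is also bounded, because $y^-$ and $y^+$ are the positive and negative parts of $Mz+q$.

**Definition (reliable penalty function).** A *penalty function* is a jointly lower semicontinuous function $\psi(q,u)\in[0,\infty]$ with two properties. It vanishes exactly when $u\in T(q)$. Also, $\psi(q,u)\to0$ as $q\to\bar q$ for each fixed $u\in T(\bar q)$.

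It is *reliable* if the following holds for every $q$, every $C^2$ function $f$ and every sequence $c^n\to\infty$: local minimizers of $f+c^n\psi(q,\cdot)$ with finite values accumulate only in $T(q)$.

**Theorem 5.1.** *A reliable penalty function exists for every $r>0$ if and only if $M$ is a P₀ matrix. If $M$ is not P₀, there is an $r$ for which every penalty function fails at some $q$, whatever the objective $f$.*

*Proof: Sufficiency.* The KKT system is in standard form. In a principal submatrix of $\nabla_vG+\tau I$ with $\tau>0$, eliminate the block belonging to $y$, which is $\tau I$. The Schur complement is a principal submatrix of $M$ plus a positive diagonal. The minor is therefore positive. Letting $\tau\downarrow0$ proves **A3**(c).

Take $\bar s=1$. Let $\psi(q,u)$ be the least $s$ for which some $(u,\zeta)$ is feasible for the subproblem, or $\infty$ if there is none. This function is lower semicontinuous and has the required zeros. If $u\in T(\bar q)$, then $\zeta=(2\|q-\bar q\|_\infty,0)$ is feasible for $q$ near $\bar q$. So $\psi$ is a penalty function.

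A local minimizer of $f+c\psi$ with finite value gives a local minimizer of E($c$). By Lemma 2.3, that is a KKT point. Theorem 2.5 now proves reliability.

*Proof: Necessity.* We construct an isolated set of solutions that disappears under a perturbation of $q$.

Choose an inclusion-minimal index set $J$ with $\det M_{JJ}<0$. Choose an inclusion-maximal $J_0\subset J$ with $\det M_{J_0J_0}>0$, allowing $J_0=\emptyset$. Put $J_1=J\setminus J_0$, and let $N$ be the Schur complement of $M_{J_0J_0}$ in $M_{JJ}$. For $J'\subset J_1$,

$$
\det N_{J'J'}=\det M_{J_0\cup J',\,J_0\cup J'}\big/\det M_{J_0J_0}.
$$

Hence $\det N<0$, and all nonempty proper principal minors of $N$ vanish.

Since $\det N\neq0$, the directed graph of the nonzero entries of $N$ has a cycle. A shortest cycle has no chords, so its principal minor is nonzero. It therefore passes through all of $J_1$ and accounts for all nonzero entries of $N$.

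Label $J_1=\{1,\dots,k\}$ along this cycle, reading these indices modulo $k$. Then $\det N=-\prod_i(-N_{i,i+1})$. By reversing the signs of some coordinates of $z$ and $q$, which preserves the form of the problem, we may assume that every $N_{i,i+1}$ is negative.

Choose $R>1+\|M_{J_0J_0}^{-1}M_{J_0J_1}\|_\infty$. Set $r_i=R$ for $i\in J_0$ and $r_i=1$ otherwise. For $i\notin J$, fix $q_i>\sum_j|M_{ij}|r_j$, which forces $z_i=-1$ at every solution. Finally, set

$$
q_J(t)=M_{JJ^c}\,e+t|N_{12}|\,e_1,
$$

where $e_1$ is the unit vector of the first index of $J_1$.

The solutions with $\|z_{J_0}\|_\infty<R$ are described by $z_{J_0}=-M_{J_0J_0}^{-1}M_{J_0J_1}z_{J_1}$ and

$$
z_1\in\operatorname{Sgn}(z_2-t),\qquad z_i\in\operatorname{Sgn}(z_{i+1})\quad(2\le i\le k).
$$

Here $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}(0)=[-1,1]$. If $z_2<t$, following the cycle gives $z_{J_1}=-e$. Thus each such solution has $z_2=-1$ or $z_2\ge t$. For $t=1$, the choice $z_{J_1}=e$ gives a solution $\bar u$.

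Take $R'$ larger than the norm of every point of $T(q(1))$, and define the compact set

$$
U=\{u:\|z_{J_0}\|_\infty\le R-\tfrac12,\ z_2\ge0,\ \|u\|\le R'\}.
$$

Then $\bar u\in U$, and $T(q(1))$ does not meet the boundary of $U$. For $t>1$, the set $T(q(t))$ does not meet $U$ at all.

Let $\psi$ be any penalty function. By lower semicontinuity and compactness, there is $\delta>0$ such that $\psi(q(t),\cdot)\ge2\delta$ on $\partial U$ for all $t$ near $1$. Fix such a $t>1$ with $\psi(q(t),\bar u)<\delta$.

For any continuous $f$ and any $c>(\max_Uf-\min_Uf)/\delta$, the minimum of $f+c\psi(q(t),\cdot)$ over $U$ is finite and is attained in the interior. As $c\to\infty$, these local minimizers accumulate in $U$, which contains no solution. ⋄

## 6. Conclusions.

Letting the elastic variables regularize the equilibrium constraints extends the feasibility theorem of [3] to P₀ problems satisfying **A1**–**A3**. When $c^n\varepsilon^n\to0$, the limits are AC-stationary for subanalytic constraints and C-stationary under PCR. In standard form, **A4** and a cap on the elastic variables ensure that accumulation points exist. For affine problems over boxes, Theorem 5.1 shows that the matrix class cannot be enlarged.

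We do not claim M- or B-stationarity when the penalty parameter diverges. In that case, if the constraints are not subanalytic and PCR fails, Theorem 2.5 gives only feasibility. The method has not been tested numerically.
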